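# A UNIFORM ORACLE PROPERTY IN THE SUPREMUM NORM FOR SEMI-VARYING COEFFICIENT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle properties for identifying the constant coefficients of a varying coefficient model are usually proved for a fixed model or under a minimum signal condition. We give a forward selection rule that needs neither. We consider generalized models with bounded covariates and linear predictor, Hölder continuous coefficients, nondegenerate information and a moment condition. At most $s$ of the $d$ coefficients vary, where $s\log d=o(\log n)$. With probability tending to one uniformly over these models, no constant coefficient is declared varying, and the supremum norm error obeys the oracle's bias-plus-noise bound with leading constant one. In canonical exponential families, with known smoothness measured in the information norm, one estimator attains the exact minimax constant of every structure simultaneously. In a Gaussian model with $s\le d^{1-c}$, the condition $s\log d=o(\log n)$ is also necessary.

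*Key words and phrases:* Exact minimax constant, forward selection, kernel smoothing, oracle property, semi-varying coefficient model, supremum norm.

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani (1993)) lets regression effects change with an index variable. Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Y,Z)$, with $X\in\mathbb R^d$, $Y\in\mathbb R$ and $Z\in[0,1]$. The generalized form of the model is

$$Y_i=m\{X_i^\top\beta(Z_i)\}+e_i,\qquad E(e_i\mid X_i,Z_i)=0,\tag{1.1}$$

where $m$ is known and $\beta=(\beta_1,\ldots,\beta_d)^\top$ is unknown. Write $S_0=\{j:\beta_j\text{ is not constant}\}$. Knowing $S_0$ improves the estimation of both kinds of coefficient (Zhang, Lee, and Song (2002); Xia, Zhang, and Tong (2004)).

Hu and Xia (2012) combined kernel smoothing with an adaptive group penalty to find $S_0$. Their Theorem 1 is an oracle property in the sense of Fan and Li (2001). It states that, for fixed $d$ and fixed $\beta$, their estimator is within $o_p(n^{-2/5})$ in supremum norm of an estimator that is told $S_0$ and the values of the constants. Cheng et al. (2014) and Li, Ke, and Zhang (2015) carried structure identification to ultra-high dimensions, and Lu et al. (2026) give recent results for longitudinal data. These results require each varying coefficient to be sufficiently far from a constant. Klopp and Pensky (2015) need no such condition, but they bound the quadratic risk up to constant or logarithmic factors and do not identify the structure.

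There is reason to doubt that an oracle property can hold uniformly. In parametric regression, Leeb and Pötscher (2008) showed that sparse estimators have unbounded maximal scaled risk; see also Yang (2005). Under $L_2$ loss, a nonparametric submodel can be tested at a faster rate than the function can be estimated, which Hoffmann and Lepski (2002) exploit. The supremum norm leaves no such room, since testing and estimation have the same rate and even the same constant (Korostelev (1993); Donoho (1994); Lepski and Tsybakov (2000)). A variation that cannot be detected may thus be as large as the oracle's entire error, and through collinearity it also biases the other coefficients. The structural adaptation inequalities of Goldenshluger and Lepski (2009) cover this norm, but lose a constant factor.

In this paper we show that, to first order, nothing need be lost. Under the regularity conditions in the Appendix, and with a known bound $s\ge|S_0|$ satisfying $s\log d=o(\log n)$, our results go beyond earlier ones in three respects.

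First, the oracle bound holds uniformly, with leading constant one and no minimum signal condition. It holds for each coefficient on the scale of its oracle standard deviation, even when some varying coefficients are missed. For a fixed model with Lipschitz coefficients, the distance to the corresponding oracle is $n^{-1/2+o(1)}$.

Second, in canonical exponential families and on Hölder classes defined by the information norm, our estimator is exactly minimax for all structures at once, given the smoothness. For a single regression function with random design, the constant is due to Bertin (2004) and Gaïffas (2007).

Third, the dimension condition cannot be relaxed in a Gaussian model with $s\le d^{1-c}$. In that model the uniform property is therefore unattainable in the ultra-high dimensions allowed by the results with a minimum signal condition.

The main step is Lemma A.3. Among many locations with similar undetected signal, there is one where the noise points along the signal. Consequently a maximal test statistic bounds the largest *sum* of missed signal and noise. The counting behind this is that of sparse detection (Ingster (1997); Donoho and Jin (2004)). We also borrow the smoothing of raw local fits from Fan and Zhang (2000), binning from Brown, Cai, and Zhou (2010), and the use of held-out data against false selections from Wasserman and Roeder (2009).

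Section 2 describes the method and Section 3 gives its properties. Section 4 treats larger dimensions and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation under a given structure

Let $Q(t,y)$ be a loss with $\partial Q/\partial t=-w(t)\{y-m(t)\}$. Least squares and the logistic and Poisson likelihoods have $w\equiv1$. Let $f$ be the density of $Z$. With $m'$ and $w$ evaluated at $X^\top\beta(Z)$, put

$$\Omega(z)=E(m'wXX^\top\mid Z=z),\qquad \Gamma(z)=E(w^2e^2XX^\top\mid Z=z),\qquad I(z)=f(z)\Omega(z)\Gamma(z)^{-1}\Omega(z).$$

For a correctly specified likelihood, $I(z)$ is the local Fisher information. We write $\langle u,v\rangle_z=u^\top I(z)v$ and $|v|_z=\langle v,v\rangle_z^{1/2}$. The Euclidean and operator norms are denoted by $\|\cdot\|$.

The method uses a bandwidth $h$, a Hölder exponent $a\in(0,1]$ for $\beta$, and a small number $\epsilon$ specified in Section 2.3. Divide $[0,1]$ into $G=\lceil n^{1/(1+a)}\rceil$ equal blocks $J_g$ with midpoints $z_g$, which we call grid points. Divide each block into $k=\lceil\epsilon^{-4}\rceil+1$ equal bins $J_{gl}$, containing $n_{gl}$ observations. Let

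$$\hat b_{gl}=\arg\min_b\sum_{Z_i\in J_{gl}}Q(X_i^\top b,Y_i),\qquad \hat I_{gl}=\frac{Gk\,n_{gl}}{n}\,\hat\Omega_{gl}\hat\Gamma_{gl}^{-1}\hat\Omega_{gl}.$$

Here $\hat\Omega_{gl}$ and $\hat\Gamma_{gl}$ are the bin averages of $m'wX_iX_i^\top$ and $(\partial Q/\partial t)^2X_iX_i^\top$ at $t=X_i^\top\hat b_{gl}$. If a bin fit is undefined or singular, use zero and the identity matrix.

Let $K$ and $K_+$ be kernels supported on $[-R,R]$ and $[0,1]$, where $R\ge1$. At *interior* points $z\in[Rh,1-Rh]$, set $W_z(u)=h^{-1}K\{(u-z)/h\}$. At *boundary* points, set $W_z(u)=(\epsilon h)^{-1}K_+\{\pm(u-z)/(\epsilon h)\}$, with the plus sign at the left end. With $\omega_g(z)=\int_{J_g}W_z$, define

$$\tilde\beta(z)=\sum_g\omega_g(z)\frac1k\sum_{l\le k}\hat b_{gl},\qquad \tilde\beta^{(1)}(z)=\sum_g\omega_g(z)\frac1{k-1}\sum_{l<k}\hat b_{gl},\qquad \tilde\beta^{(2)}(z)=\sum_g\omega_g(z)\hat b_{gk}.$$

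We call the last bin of each block *reserved*. Let $\bar\beta$ be the average of all unreserved $\hat b_{gl}$, and let $\hat I(z_g)$ be the average of $\hat I_{gl}$ over $l<k$.

For $S\subset\{1,\ldots,d\}$, let $V_S$ be the space of vectors that vanish outside $S$. Let $P_S(z)$ and $\hat P_S(z)$ be the orthogonal projections onto $V_S$ for the inner products given by $I(z)$ and $\hat I(z)$. The estimator under structure $S$ is

$$\hat\beta^S(z)=\bar\beta+\hat P_S(z_g)\{\tilde\beta(z_g)-\bar\beta\},\qquad z\in J_g.\tag{2.1}$$

Its coordinates outside $S$ are constant.

### 2.2. Forward selection

At a grid point $z$, let

$$T_S(z)=\max_{A\supset S,\ |A|\le s}\big\|\hat I(z)^{1/2}\{\hat P_A(z)-\hat P_S(z)\}\{\tilde\beta^{(1)}(z)-\bar\beta\}\big\|.$$

Start from $S=\emptyset$ and repeat the following steps, breaking ties by the smallest index.

1. Find a grid point $z^*$ maximizing $T_S$. If $T_S(z^*)\le(1+\epsilon)\tau$, stop.
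2. Otherwise add to $S$ the index $j\notin S$ that maximizes $|\tilde\beta^{(2)}_j(z^*)-\bar\beta_j|$.

At most $s$ indices are added, since $T_S=0$ when $|S|=s$. Denote the final set by $\hat S$, and put $\hat\beta=\hat\beta^{\hat S}$.

### 2.3. Tuning parameter

We take

$$\tau=\|K\|_2\Big\{\frac{2\log(1/h)}{nh}\Big\}^{1/2},\qquad \epsilon=\Big\{\frac{s\log(d\log n)}{\log n}\Big\}^{1/8}.\tag{2.2}$$

The number $\tau$ is the first-order size of the maximal noise. When $d$ is fixed one can take $s=d$. If $s\log d=o(\log n)$, then $\epsilon\to0$ and each $T_S(z)$ involves only $n^{o(1)}$ sets $A$.

## 3. Theoretical Properties

Let $\mathcal P_n$ be the set of distributions that satisfy (C2)–(C4) in the Appendix and have $|S_0|\le s$. Put $\beta^*=\int_0^1\beta$. The oracle estimator $\hat\beta^{ora}$ is (2.1) with $S=S_0$ and with $\bar\beta$ replaced by $\beta^*$. It depends on $\beta^*$ only through the true constant coefficients. It is thus the analogue, for our smoother, of the oracle of Hu and Xia (2012).

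For $j\in S$, let $\sigma_{j,S}^2(z)$ be the diagonal entry of $\{I_{SS}(z)\}^{-1}$ corresponding to $j$. This is the variance factor of $\beta_j$ when the structure $S$ is known. For an estimator $\check\beta$, define

$$\mathcal L(\check\beta)=\sup_{0\le z\le1}|\check\beta(z)-\beta(z)|_z,\qquad \mathcal L_{j,S}(\check\beta)=\sup_{0\le z\le1}\frac{|\check\beta_j(z)-\beta_j(z)|}{\sigma_{j,S}(z)}.$$

The smoothing bias is $B_h=\sup_z|\int W_z\beta-\beta(z)|_z$. Below, $\delta_n=n^{-a/(1+a)+o(1)}$ is a nonrandom sequence common to all of $\mathcal P_n$. Under (C6), $\delta_n/\tau\to0$ at a polynomial rate.

**Proposition 1** (No false selection). *Assume (C1)–(C6). With probability tending to one uniformly over $\mathcal P_n$, we have $\hat S\subset S_0$ and $\|\bar\beta-\beta^*\|\le\delta_n$. In particular, every constant coefficient is estimated by a constant, with error at most $\delta_n$.*

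**Theorem 1** (Uniform oracle property). *Assume (C1)–(C6). With probability tending to one uniformly over $\mathcal P_n$, the following hold.*

*(a) For all $j\in S_0$,*

$$\mathcal L(\hat\beta)\le(1+2\epsilon)(B_h+\tau),\qquad \mathcal L_{j,S_0}(\hat\beta)\le(1+2\epsilon)(B_h+\tau).\tag{3.1}$$

*The first bound also holds when $S_0$ is empty.*

*(b) The oracle satisfies (3.1), and $\mathcal L(\hat\beta^{ora})\ge\mathcal L_{j,S_0}(\hat\beta^{ora})\ge(1-\epsilon)\tau$ for all $j\in S_0$.*

*(c) If*

$$\sup_z\frac{|\beta_j(z)-\beta_j^*|}{\sigma_{j,S_0}(z)}>(1+3\epsilon)(B_h+\tau)\quad\text{for all }j\in S_0,\tag{3.2}$$

*then $\hat S=S_0$ and $\sup_z\|\hat\beta(z)-\hat\beta^{ora}(z)\|\le\delta_n$.*

For a fixed model, (3.2) holds for large $n$. With $a=1$, part (c) then gives a conclusion of the kind in Hu and Xia (2012), with $n^{-1/2+o(1)}$ in place of $o_p(n^{-2/5})$ and without undersmoothing.

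Parts (a) and (b) need no separation. Whenever $B_h=o(\tau)$, they give

$$\mathcal L_{j,S_0}(\hat\beta)\le\{1+o(1)\}\,\mathcal L_{j,S_0}(\hat\beta^{ora})\quad\text{for all }j\in S_0,$$

however weakly the coefficients vary. This covers $h\asymp n^{-1/5}$ when $\|\beta''\|$ is bounded and both kernels have zero first moment. The scale $\sigma_{j,S_0}$ matters. If $d=2$, $S_0=\{1\}$ and $I(z)$ is a correlation matrix with off-diagonal entry $\rho$, then $\sigma_{1,S_0}=1$, while the unrestricted fit has the factor $(1-\rho^2)^{-1/2}$.

When bias and noise are balanced, (3.1) gives the exact minimax constant. Fix $\alpha,L>0$, and let $\ell$ be the largest integer smaller than $\alpha$. Let $\Sigma_\alpha$ be the set of real functions $g$ on $\mathbb R$ with $|g^{(\ell)}(t)-g^{(\ell)}(t')|\le|t-t'|^{\alpha-\ell}$.

We use the following known facts (Donoho (1994); Leonov (1997, 1999); see Gaïffas (2007, Appendix A)). The maximizer $\varphi$ of $g(0)$ over $\{g\in\Sigma_\alpha:\|g\|_2\le1\}$ has compact support and $\|\varphi\|_2=1$. The kernel $K=\varphi/\int\varphi$ satisfies

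$$\sup_{g\in\Sigma_\alpha}\Big|\int Kg-g(0)\Big|+\|K\|_2=\varphi(0).\tag{3.3}$$

Let $\mathcal P_n(S)$ consist of the members of $\mathcal P_n$ with $S_0\subset S$ and

$$|\beta^{(\ell)}(z)-\beta^{(\ell)}(z')|_z\le L|z-z'|^{\alpha-\ell}\quad\text{for all }z,z'.\tag{3.4}$$

Condition (3.4) does not depend on the units of the covariates. Put

$$h=\Big\{\frac{2\log n}{(2\alpha+1)L^2n}\Big\}^{1/(2\alpha+1)},\qquad \psi_n=\varphi(0)Lh^\alpha.\tag{3.5}$$

**Theorem 2** (Exact minimaxity for all structures). *Assume (C1)–(C6) with $a=\min(\alpha,1)$ and $\gamma<\alpha/(2\alpha+1)$. Use the kernel in (3.3), the bandwidth in (3.5), and a $K_+$ whose moments of orders $1,\ldots,\ell$ vanish. Fix $\eta\in(0,1)$.*

*(a) With probability tending to one, uniformly over $|S|\le s$ and over $\mathcal P_n(S)$, we have $\mathcal L(\hat\beta)\le(1+\eta)\psi_n$ and $\max_{j\in S}\mathcal L_{j,S}(\hat\beta)\le(1+\eta)\psi_n$.*

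*(b) Suppose $Y$ has conditional density proportional to $\exp[\{yt-\Psi(t)\}/\phi]$ with respect to a fixed measure, where $t=X^\top\beta(Z)$, $\Psi$ is finite on $\mathbb R$, $m=\Psi'$ and $w\equiv1$. Suppose some law of $(X,Z)$ and some constant coefficient vector $\beta^0$ satisfy (C2) and (C4) with $C_0/2$ and $\kappa_n/2$ in place of $C_0$ and $\kappa_n$. Then, for any $j\in S$ with $|S|\le s$,*

$$\inf_{\check\beta}\ \sup_{\mathcal P_n(S)}P\{\mathcal L_{j,S}(\check\beta)\ge(1-\eta)\psi_n\}\to1.$$

*The same holds for $\mathcal L$. The infimum may include estimators that know $S$, $\beta^0$ and the law of $(X,Z)$.*

The estimator in (a) does not depend on $S$. It also retains the consistency in Theorem 1(c). For this loss, consistent selection is therefore compatible with exact minimaxity.

## 4. Larger Dimensions

Consider the model $Y=X^\top\beta(Z)+e$, where $Z$ is uniform, $e$ is standard normal, the coordinates of $X$ are uniform on $\{-1,1\}$, and all these variables are independent. Then $I(z)$ is the identity. Let $\Theta_n$ be the set of $\beta$ that have at most $s$ nonzero coordinates and satisfy (3.4) and $\sup_z\sum_j|\beta_j(z)|\le1$.

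If $s\log d=o(\log n)$, these models belong to $\mathcal P_n$ for suitable constants. For $\alpha>1$, condition (C3) follows from boundedness and (3.4) by interpolation. Hence $\mathcal L(\hat\beta)\le\{1+o_p(1)\}\psi_n$ uniformly on $\Theta_n$, and $\mathcal L(\hat\beta)=o_p(\psi_n)$ at $\beta=0$. The next result shows that these two properties are otherwise incompatible.

**Theorem 3** (Necessity of the dimension condition). *In this model, suppose $s\le d^{1-c_1}$ and $s\log d\ge c_2\log n$ for constants $c_1\in(0,1)$ and $c_2>0$. There is an $\eta>0$ such that every estimator with $\mathcal L(\check\beta)=o_p(\psi_n)$ at $\beta=0$ satisfies*

$$\sup_{\beta\in\Theta_n}P\{\mathcal L(\check\beta)\ge(1+\eta)\psi_n\}\to1.$$

The theorem applies along subsequences. So in this model, for $s\le d^{1-c_1}$, the two properties can be attained together if and only if $s\log d=o(\log n)$.

## 5. Conclusion

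In the supremum norm, and under the stated conditions, the constant coefficients can be identified at no first-order cost, uniformly in the model. The results have limits. They are statements in probability, and we make no claim about the loss at a single point. The number $\epsilon$ decreases slowly, and we have not studied finite sample performance. Theorem 2 takes $\alpha$ and $L$ as known, and uses a class for which one bandwidth is optimal under every structure. For other classes Theorem 1 still applies, but the comparison is with the oracle at the same bandwidth.

## Appendix: Assumptions and Proofs

Fix constants $C_0>1$, $a,\gamma\in(0,1]$ and $q>2+2/a$. Fix also a sequence $\kappa_n\to\infty$ with $\kappa_n=n^{o(1)}$.

(C1) The functions $m$ and $w$ are twice continuously differentiable, and $Q(\cdot,y)$ is convex for each possible $y$.

(C2) Almost surely, $\|X\|\le\kappa_n$, $\sup_z|X^\top\beta(z)|\le C_0$ and $E(|e|^q\mid X,Z)\le C_0$.

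(C3) $\|\beta(z)-\beta(z')\|\le\kappa_n|z-z'|^a$.

(C4) The density $f$ and the eigenvalues of $\Omega$ and $\Gamma$ lie in $[1/C_0,C_0]$, and

$$|f(z)-f(z')|+\|\Omega(z)-\Omega(z')\|+\|\Gamma(z)-\Gamma(z')\|\le\kappa_n(|z-z'|^\gamma+n^{-\gamma}).$$

(C5) The kernels $K$ and $K_+$ integrate to one and are Hölder continuous on $\mathbb R$ with exponent $\gamma$.

(C6) $h=n^{-\theta+o(1)}$ with $(1-a)/(1+a)<\theta<1/(1+a)$. Also $1\le s\le d$ and $s\log d=o(\log n)$.

**Remark 1.** For $a=1$ we need $q>4$ and $0<\theta<1/2$. The bounds in (C2) are stronger than the moment conditions of Hu and Xia (2012), while (C3) and (C4) require less smoothness. Condition (C6) implies $\epsilon\to0$. Indeed, $s\log\log n=o(\log n)$ is clear if $s\le(\log n)^{1/2}$, and otherwise $\log\log n\le2\log d$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $O^*(x)$ for a quantity bounded in norm by $xn^{o(1)}$. All order symbols are uniform over $\mathcal P_n$, and "whp" means with probability tending to one uniformly over $\mathcal P_n$. Put $H=\log(1/h)\asymp\log n$ and $\nu=n^{a/(1+a)}$. The conditions give

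$$Gh\ge n^c,\qquad \nu^{-1}\le n^{-c}\tau,\qquad n^{1/q}\le n^{-c}\min\{\nu,nh\}^{1/2},\qquad \epsilon^8H\asymp s\log(d\log n).$$

Also $d$, $k$ and $1/\epsilon$ are $n^{o(1)}$. The eigenvalues of $I$ are bounded away from zero and infinity, and $\|I(z)-I(z')\|=O(n^{-c})$ when $|z-z'|\le Ch$.

By Bernstein's inequality, whp $Gk\,n_{gl}/n=f(z_g)+O(n^{-c})$ in all bins. Until the end of the proof of Theorem 1, we condition on values of $Z_1,\ldots,Z_n$ with this property. Different bins are then independent.

Let $w_i=w\{X_i^\top\beta(Z_i)\}$, and define $w_i'$ and $m_i'$ likewise. Put

$$\bar e_i=e_i1(|e_i|\le n^{1/q}\log n),\qquad e_i^\circ=\bar e_i-E(\bar e_i\mid X_i,Z_i).$$

Let $\bar\Omega_{gl}$ be the bin average of $\Omega(Z_i)$, and set

$$\zeta_{gl}=\bar\Omega_{gl}^{-1}\,n_{gl}^{-1}\sum_{Z_i\in J_{gl}}w_ie_i^\circ X_i .$$

**Lemma A.1.** *Whp, in all bins, $\hat b_{gl}=\beta(z_g)+\zeta_{gl}+O^*(\nu^{-1})$ and $\hat I_{gl}=I(z_g)+O(n^{-c})$.*

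**Proof.** Whp $\bar e_i=e_i$ for all $i$. Since $q>4$, we have $|E(\bar e_i\mid X_i,Z_i)|\le Cn^{-3/4}\le C/\nu$. Apply Bernstein's inequality entrywise, with a union bound over entries and bins. Since $n_{gl}=\nu n^{o(1)}$, whp the bin averages of

$$w_ie_i^\circ X_i,\qquad w_i'e_i^\circ X_iX_i^\top,\qquad m_i'w_iX_iX_i^\top-\Omega(Z_i)$$

are $O^*(\nu^{-1/2})$. In the same way, the bin averages of $w_i^2\bar e_i^2X_iX_i^\top-\Gamma(Z_i)$ are $O(n^{-c})$, and those of $\bar e_i^2$ are $O(1)$.

Let $Q_{gl}(b)$ be the average loss in the bin. For bounded $t$, the second and third derivatives of $Q(t,Y_i)$ are at most $C(1+|e_i|)$ in absolute value. Within the bin, $\|\beta(Z_i)-\beta(z_g)\|\le\kappa_n/\nu$. Therefore

$$\nabla Q_{gl}\{\beta(z_g)\}=-\bar\Omega_{gl}\zeta_{gl}+O^*(\nu^{-1}),\qquad \nabla^2Q_{gl}(b)=\bar\Omega_{gl}+O^*(\nu^{-1/2}),$$

the latter on any ball about $\beta(z_g)$ of radius $O^*(\nu^{-1/2})$. Take the radius to be a large multiple of the bound on the gradient. By convexity, the minimizer is unique and lies in this ball. Expanding $\nabla Q_{gl}(\hat b_{gl})=0$ gives the first claim.

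Replacing $X_i^\top\beta(Z_i)$ by $X_i^\top\hat b_{gl}$ changes the averages defining $\hat\Omega_{gl}$ and $\hat\Gamma_{gl}$ by $O^*(\nu^{-1/2})$. With (C4), this gives the second claim. □

From now on $z$ denotes a grid point unless stated otherwise. Define $\tau\xi(z)$, $\tau\xi^{(1)}(z)$ and $\tau\xi^{(2)}(z)$ in the same way as $\tilde\beta(z)$, $\tilde\beta^{(1)}(z)$ and $\tilde\beta^{(2)}(z)$, with $\zeta_{gl}$ in place of $\hat b_{gl}$. Put

$$\mu(z)=\tau^{-1}\Big\{\int W_z\beta-\beta^*\Big\}.$$

Since $\int W_z=1$, we have $\mu(z)\in V_{S_0}$. The average of the unreserved $\zeta_{gl}$ has covariance $O(1/n)$. Lemma A.1, Chebyshev's inequality and (C3) now give, whp,

$$\bar\beta-\beta^*=O^*(\nu^{-1}),\qquad \tau^{-1}\{\tilde\beta(z)-\bar\beta\}=\mu(z)+\xi(z)+O(n^{-c}).\tag{A.1}$$

The second relation also holds with either superscript.

Each of $\xi,\xi^{(1)},\xi^{(2)}$ is a sum of independent centred terms of norm $O^*\{n^{1/q}(nh)^{-1/2}\}=O(n^{-c})$. Moreover, $\operatorname{cov}(\zeta_{gl})=(Gk/n)\{I(z_g)^{-1}+O(n^{-c})\}$. By (C5), $G\sum_g\omega_g(z)^2=\{1+O(n^{-c})\}\|W_z\|_2^2$. So at interior points

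$$\operatorname{cov}\{\xi(z)\}=(2H)^{-1}\{I(z)^{-1}+O(n^{-c})\}.$$

We use Cramér's theorem in the form of Feller (1943). If independent centred variables are bounded by $b$ and have total variance one, then the probability that their sum exceeds $x\ge0$ is $\{1+o(1)\}\{1-\Phi(x)\}$, uniformly as $(1+x^3)b\to0$. It follows that, for interior $z$, $|u|_z=1$ and $0\le x\le3$,

$$cH^{-1/2}e^{-Hx^2}\le P\{\langle u,\xi(z)\rangle_z\ge x\}\le2e^{-Hx^2}.\tag{A.2}$$

Define

$$[v]_z=\max_{|A|\le s}|P_A(z)v|_z=\max\{\langle u,v\rangle_z:\ |u|_z\le1,\ u\text{ has at most }s\text{ nonzero entries}\}.$$

Take a $(1/\log n)$-net of the unit sphere of each $V_A$ with $|A|=s$. These nets contain at most $d^s(3\log n)^s\le e^{C\epsilon^8H}$ vectors in total. The maximum over them is at least $(1-1/\log n)[v]_z$. Hence, for interior $z$ and $0\le x\le3$,

$$P\{[\xi(z)]_z>x\}\le\exp(-Hx^2+C\epsilon^8H).\tag{A.3}$$

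Partition the grid into *cells* of consecutive points, of diameter at most $\epsilon h(\log n)^{-1/\gamma}$, without mixing interior and boundary points. We can do this with between $e^H$ and $e^H(\log n)^C$ interior cells, and so that an interval of length $O(h)$ meets at most $(\log n)^C$ cells.

**Lemma A.2.** *Whp the following hold.*

*(i) For $z,z'$ in a common cell, $[\xi(z)-\xi(z')]_z=o(\epsilon)$ and $\|\xi^{(2)}(z)-\xi^{(2)}(z')\|_\infty=o(\epsilon/\sqrt s)$.*

*(ii) For all $z$, $[\xi^{(1)}(z)-\xi(z)]_z=o(\epsilon)$ and $\|\xi(z)\|+\|\xi^{(1)}(z)\|=O^*(1)$.*

*(iii) For all $z$, $[\xi(z)]_z\le1+o(\epsilon)$. At boundary points, $[\xi(z)]_z=o(\epsilon)$.*

**Proof.** Consider a linear functional of bounded norm applied to any of these sums, with variance at most $v^2/H$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ its absolute value is at most

$$C\{v(t/H)^{1/2}+tn^{-c}\}.\tag{A.4}$$

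Within a cell, $\|W_z-W_{z'}\|_2^2\le C/(\epsilon h\log^2n)$. So both increments in (i) have $v\le C(k/\epsilon)^{1/2}/\log n\le C\epsilon^{3/2}/\sqrt s$. For $\xi^{(1)}-\xi$ we have $v\le C(k\epsilon)^{-1/2}\le C\epsilon^{3/2}$. For $\xi$ and $\xi^{(1)}$ we have $v\le C\epsilon^{-1/2}$. Take $t=C\log n$ and a union bound over grid points, pairs of grid points, nets and coordinates. This proves (i) and (ii).

For (iii), by (i) and (ii) it suffices to consider one point of each cell. In the interior, apply (A.3) with $x=1+\epsilon^2$. There are at most $(\log n)^C$ boundary cells. For these, (A.4) with $t=C\epsilon^8H$ gives the bound $O(\epsilon^{7/2})$. □

**Lemma A.3.** *Let $r(z)\ge0$ and $u(z)$ be nonrandom, where $|u(z)|_z=1$ and $u(z)$ has at most $s$ nonzero entries. On the event of Lemma A.2, apart from an event of probability at most $e^{-\epsilon^4H/2}$,*

$$\max_z\{r(z)+\langle u(z),\xi(z)\rangle_z\}\ \ge\ \max\Big(1,\ \max_z\{r(z)+[\xi(z)]_z\}\Big)-o(\epsilon).$$

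*The term $o(\epsilon)$ does not depend on $r$ or $u$.*

**Proof.** At a boundary point, both expressions in braces equal $r(z)+o(\epsilon)$. It therefore suffices to treat the interior.

In each interior cell choose a point maximizing $r$. Order these points as $y_1,\ldots,y_N$, with $r(y_1)\ge\cdots\ge r(y_N)$. Put

$$x_i=(\log i/H)^{1/2},\qquad \Lambda=\max_i\{r(y_i)+x_i\},\qquad \Delta=\epsilon^2.$$

Then $x_i\le2$ and $\Lambda\ge x_N\ge1$.

By (A.3), the probability that $[\xi(y_i)]_{y_i}>x_i+\Delta$ for some $i$ is at most

$$e^{-H\Delta^2+C\epsilon^8H}\sum_{i\le N}i^{-1}.$$

Outside this event, Lemma A.2 and the choice of the $y_i$ show that $r(z)+[\xi(z)]_z\le\Lambda+o(\epsilon)$ at all interior points.

For the opposite bound, let $i^*$ attain $\Lambda$ and write $x=x_{i^*}$. If $x<\Delta$, then (A.2) gives $\langle u,\xi\rangle\ge-\Delta\ge x-2\Delta$ at $y_{i^*}$, except with probability $2e^{-H\Delta^2}$.

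If $x\ge\Delta$, choose from $y_1,\ldots,y_{i^*}$ at least $i^*/(\log n)^C$ points that are more than $(2R+1)h$ apart. The values of $\xi$ at these points use disjoint blocks, so they are independent. Since $(x-\Delta)^2\le x^2-\Delta^2$ and $i^*=e^{Hx^2}$, (A.2) shows that the probabilities of $\langle u,\xi\rangle\ge x-\Delta$ at these points sum to at least

$$e^{H\Delta^2}/(\log n)^C\ge e^{H\Delta^2/2}.$$

So one of these events occurs, except with probability $\exp(-e^{H\Delta^2/2})$. At that point $r\ge r(y_{i^*})$.

In both cases $\max_z\{r+\langle u,\xi\rangle\}\ge\Lambda-2\Delta$. The exceptional probabilities sum to at most $e^{-\epsilon^4H/2}$ for large $n$. □

For $S\subset S_0$, let $r_S(z)=|\mu(z)-P_S(z)\mu(z)|_z$. If $S\ne S_0$, write $\mu-P_S\mu=r_Su_S$. Here $u_S(z)\in V_{S_0}$ is a unit vector orthogonal to $V_S$, chosen arbitrarily when $r_S(z)=0$.

**Lemma A.4.** *Whp, for all $z$ and all $S\subset S_0$,*

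$$T_S(z)/\tau\le(1+Cn^{-c})r_S(z)+1+o(\epsilon).\tag{A.5}$$

*If $S\ne S_0$, then also*

$$T_S(z)/\tau\ge(1-Cn^{-c})r_S(z)+\langle u_S(z),\xi(z)\rangle_z-o(\epsilon).\tag{A.6}$$

**Proof.** By Lemma A.1, $\|\hat P_A-P_A\|=O(n^{-c})$ uniformly in $A$ and $z$. For $A\supset S$, both $\hat P_A-\hat P_S$ and $P_A-P_S$ annihilate $V_S$. Their actions on $\mu$ therefore differ by $O(n^{-c}r_S)$. By (A.1) and Lemma A.2(ii), the term of $T_S/\tau$ indexed by $A$ equals

$$|(P_A-P_S)(\mu+\xi)|_z+O(n^{-c}r_S)+o(\epsilon).$$

The first term is at most $r_S+[\xi]_z$, which gives (A.5). For $A=S_0$ it is at least $\langle u_S,\mu+\xi\rangle_z=r_S+\langle u_S,\xi\rangle_z$, which gives (A.6). □

**Proof of Proposition 1.** The bound on $\bar\beta$ is in (A.1). We first control $\xi^{(2)}$ at the points visited by the algorithm.

Group consecutive blocks into *regions* of length between $h$ and $3h$, and fix one point in each cell. For a region $D$, let $\xi_D^{(2)}$ be the part of $\xi^{(2)}$ contributed by $D$. It is nonzero at no more than $(\log n)^C$ of the fixed points.

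Apply (A.4) with $v=C(k/\epsilon)^{1/2}$ and $t=C\log(d\log n)$. With probability at least $1-(d\log n)^{-2}$, we get $\|\xi_D^{(2)}\|_\infty\le C\epsilon^{3/2}/\sqrt s$ at all the fixed points. Call $D$ *bad* if this fails. Whether $D$ is bad depends only on its reserved bins.

Say that an execution of Step 2 at $z^*$ *opens* all regions within distance $(R+1)h$ of $z^*$. Condition on the unreserved data. Each $z^*$ is then a function of the reserved data in the regions opened at earlier steps. The regions are independent, so a newly opened region is bad with conditional probability at most $(d\log n)^{-2}$. At most $Cs\le Cd$ regions are opened. Thus whp none is bad. Lemma A.2(i) and (A.1) then give

$$\big\|\tau^{-1}\{\tilde\beta^{(2)}(z^*)-\bar\beta\}-\mu(z^*)\big\|_\infty=o(\epsilon/\sqrt s)\tag{A.7}$$

at every execution of Step 2.

Now argue by induction. Suppose $S\subset S_0$ and $T_S(z^*)>(1+\epsilon)\tau$. By (A.5), $r_S(z^*)\ge\epsilon/2$. Since $\mu$ has at most $s$ nonzero entries,

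$$r_S(z^*)\le C\sqrt s\,\max_{j\notin S}|\mu_j(z^*)|.$$

So some $j\notin S$ has $|\mu_j(z^*)|\ge c\epsilon/\sqrt s$. On the other hand, $\mu_j=0$ for $j\notin S_0$. By (A.7), the index added in Step 2 belongs to $S_0$. □

**Proof of Theorem 1.** (a) Apply Lemma A.3 to $(r_S,u_S)$ for every proper subset $S$ of $S_0$. As $2^se^{-\epsilon^4H/2}\to0$, whp all its conclusions hold simultaneously. By Proposition 1, whp $S=\hat S$ is a subset of $S_0$. We claim that

$$\max_z\{r_S(z)+[\xi(z)]_z\}\le1+\epsilon+o(\epsilon).\tag{A.8}$$

If $S=S_0$, then $r_S=0$ and the claim is Lemma A.2(iii). Otherwise, the stopping rule and (A.6) first show that $r_S\le4$. They then give

$$\max_z\{r_S+\langle u_S,\xi\rangle_z\}\le1+\epsilon+o(\epsilon),$$

and Lemma A.3 yields (A.8).

By (2.1), (A.1) and the boundedness of $r_S$,

$$\tau^{-1}\Big\{\hat\beta(z)-\int W_z\beta\Big\}=-(\mu-P_S\mu)+P_S\xi+O(n^{-c}).$$

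The norm of the right side is at most $r_S+[\xi]_z+O(n^{-c})$. Hence $|\hat\beta(z)-\beta(z)|_z\le B_h+\{1+\epsilon+o(\epsilon)\}\tau$ on the grid.

Moving within a block changes $\beta$ by $O^*(\nu^{-1})$ and the norm by a factor $1+O(n^{-c})$. Therefore

$$\mathcal L(\hat\beta)\le\{1+\epsilon+o(\epsilon)\}(B_h+\tau).$$

Let $\mathbf 1_j$ be the $j$th coordinate vector. For $j\in A$, let $v_{j,A}(z)\in V_A$ have nonzero part $\{I_{AA}(z)\}^{-1}\mathbf 1_j/\sigma_{j,A}(z)$. Then

$$|v_{j,A}|_z=1,\qquad v_j/\sigma_{j,A}=\langle v_{j,A},v\rangle_z\quad\text{for }v\in V_A.\tag{A.9}$$

By Proposition 1, $\hat\beta(z)-\beta(z)$ is within $\delta_n$ of $V_{S_0}$ for all $z\in[0,1]$. It follows that

$$\mathcal L_{j,A}(\hat\beta)\le\mathcal L(\hat\beta)+C\delta_n\quad\text{whenever }j\in A\supset S_0.\tag{A.10}$$

This proves (3.1).

(b) The oracle's error lies in $V_{S_0}$, so $\mathcal L\ge\mathcal L_{j,S_0}$ by (A.9). On the grid, the error equals

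$$\int W_z\beta-\beta(z)+\tau P_{S_0}\xi+O(n^{-c}\tau).$$

The upper bounds follow as in (a). For the lower bound, take $u(z)=\pm v_{j,S_0}(z)$, with the sign that makes its inner product with the bias nonnegative. Lemma A.3 with $r\equiv0$, applied for each of the at most $s$ indices $j$, gives $\mathcal L_{j,S_0}(\hat\beta^{ora})\ge\{1-o(\epsilon)\}\tau$.

(c) If $j\in S_0\setminus\hat S$, then $\hat\beta_j\equiv\bar\beta_j$ is within $\delta_n$ of $\beta_j^*$. In that case (3.1) contradicts (3.2). Hence $\hat S=S_0$, and

$$\hat\beta-\hat\beta^{ora}=(\bar\beta-\beta^*)-\hat P_{S_0}(\bar\beta-\beta^*)=O^*(\nu^{-1}).$$

Choosing $\delta_n$ to dominate this bound completes the proof. □

**Proof of Theorem 2.** (a) The bandwidth (3.5) satisfies (C6), and

$$nL^2h^{2\alpha+1}=2H\{1+o(1)\},\qquad \tau=\{1+o(1)\}\|K\|_2Lh^\alpha.$$

Take any interior $z$ and any $u$ with $|u|_z=1$. Consider $g(t)=\langle u,\beta(z+ht)\rangle_z/(Lh^\alpha)$ on $[-R,R]$. By (3.4) and the continuity bound for $I$, its $\ell$th derivative has Hölder constant $1+o(1)$. Continuing $g^{(\ell)}$ as a constant on each side extends $g$ to $\mathbb R$ with the same Hölder constant.

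By (3.3), the interior bias is thus at most $\{1+o(1)\}\{\varphi(0)-\|K\|_2\}Lh^\alpha$. The boundary bias is $O\{(\epsilon h)^\alpha\}$ by Taylor's theorem. So $B_h+\tau\le\{1+o(1)\}\psi_n$. Now apply (3.1) and (A.10).

(b) We use the independent bumps of Korostelev (1993). Take $N\asymp1/h$ interior points $x_1,\ldots,x_N$ with spacing $R_1h$, where $R_1>4R$ is a large constant. Let $v_g=v_{j,S}(x_g)$, computed under $\beta^0$. For signs $\varsigma\in\{-1,1\}^N$, put

$$\beta_\varsigma(z)=\beta^0+(1-\eta/2)Lh^\alpha\sum_g\varsigma_gv_g\,\varphi\{(z-x_g)/h\}.$$

We first check that these models belong to $\mathcal P_n(S)$. The linear predictor changes by $O^*(h^\alpha)$, and $\Omega$ and $\Gamma$ change by $O^*(h^\alpha)=o(n^{-\gamma})$. The moments of $e$ are continuous in the natural parameter. Hence (C2) and (C4) hold for large $n$.

If $|z-z'|\le R_1h/2$, the two points meet the support of at most one bump, and (3.4) holds because $|v_g|_z=1+o(1)$ near $x_g$. Otherwise the left side of (3.4) is at most $CLh^{\alpha-\ell}$, with $C$ independent of $R_1$. So (3.4) holds when $R_1$ is large. Finally, $\beta_\varsigma$ is Hölder with exponent $a$ and a bounded constant, which gives (C3).

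Condition on all $(X_i,Z_i)$. Let $t_i=X_i^\top\beta^0$, and let $\Delta_{ig}$ be the change in the $i$th linear predictor caused by bump $g$ with sign $+1$. Put $r_g^2=\phi^{-1}\sum_i\Psi''(t_i)\Delta_{ig}^2$. Here $I=f\Omega/\phi$, so Bernstein's inequality gives, whp and for all $g$,

$$r_g^2=2H(1-\eta/2)^2\{1+o(1)\}.$$

Let $P_\pm$ and $P_0$ be the laws of the responses in window $g$ under the two signs and under $\beta^0$. Taylor's theorem gives

$$dP_\pm/dP_0=\exp[\pm U-\{1+o(1)\}r_g^2/2],\qquad U=\phi^{-1}\sum_i\Delta_{ig}\{Y_i-\Psi'(t_i)\},$$

where the $o(1)$ terms do not depend on the responses. Under $P_0$, $U$ has mean zero and variance $r_g^2$. By Jensen's inequality, for large $n$,

$$\int\min(dP_+,dP_-)\ge\exp[-\{1+o(1)\}r_g^2/2-r_g]\ge e^{-(1-\eta/2)H}.$$

Under independent uniform signs, the windows are independent. Any rule therefore finds all the signs with probability at most

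$$\{1-e^{-(1-\eta/2)H}/2\}^N\to0.$$

If $\mathcal L_{j,S}(\check\beta)<(1-\eta)\psi_n$, then $\check\beta_j(x_g)-\beta_j^0$ has sign $\varsigma_g$ for every $g$. If $\mathcal L(\check\beta)<(1-\eta)\psi_n$, the same is true of $\langle v_g,\check\beta(x_g)-\beta^0\rangle_{x_g}$, with the inner product computed under $\beta^0$. This proves (b). □

**Proof of Theorem 3.** Let $h$ be as in (3.5), let $H=\log(1/h)$, and put

$$D=\big\lfloor\min\{d^{c_1},\,n^{\alpha/(4\alpha+2)}\}\big\rfloor.$$

The assumptions imply that $D\to\infty$ and that $s\log D\ge\lambda H$ for some constant $\lambda\in(0,1)$. Put $s'=\lceil\lambda H/\log D\rceil$. Then $s'\le s$, $s'=o(H)$ and $s'D\le d$. Choose $p\in(1,2]$ and $\eta>0$ with

$$p(1+2\eta)^{2+1/\alpha}<1+\lambda.\tag{A.11}$$

Let $h_1=(1+2\eta)^{1/\alpha}h$. Take $N\asymp1/h$ disjoint windows $[x_g-Rh_1,x_g+Rh_1]$ in $[0,1]$. Split the first $s'D$ coordinates into $s'$ groups of size $D$. Draw a window $g$ and one coordinate $j_l$ from each group, uniformly and independently, and set

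$$\beta(z)=Lh_1^\alpha\,\varphi\{(z-x_g)/h_1\}\,(s')^{-1/2}\sum_{l=1}^{s'}\mathbf 1_{j_l}.$$

For large $n$ we have $\beta\in\Theta_n$, and $\|\beta(x_g)\|=(1+2\eta)\psi_n$. We show that this mixture and the model $\beta=0$ are at total variation distance $o(1)$.

Let $X_i'$ consist of the first $s'D$ coordinates of $X_i$, and let $\varphi_{ig}=\varphi\{(Z_i-x_g)/h_1\}$. By Bernstein's inequality and the choice of $D$, with probability tending to one all the matrices

$$M_g=(nh_1)^{-1}\sum_i\varphi_{ig}^2X_i'X_i'^\top$$

are within $n^{-c}$ of the identity. Given such a design, the vectors $U_g=(nh_1M_g)^{-1/2}\sum_i\varphi_{ig}X_i'Y_i$ are sufficient. They are independent and normal with identity covariance. Their means are zero, except in the chosen window, where the mean is $M_g^{1/2}\vartheta$ with

$$\vartheta=r(s')^{-1/2}\sum_l\mathbf 1_{j_l},\qquad r^2=nL^2h_1^{2\alpha+1}=2H(1+2\eta)^{2+1/\alpha}\{1+o(1)\}.$$

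Replacing this mean by $\vartheta$ changes the law by $O(n^{-c}r)=o(1)$ in total variation. The likelihood ratio of the mixture is then

$$\Lambda=\frac1N\sum_{g=1}^N\prod_{l=1}^{s'}\Lambda_{gl},\qquad \Lambda_{gl}=\frac1D\sum_{j\in\text{group }l}e^{xU_{gj}-x^2/2},\qquad x^2=r^2/s'.$$

Under $\beta=0$, the $\Lambda_{gl}$ are independent with mean one. For nonnegative $y_j$,

$$\Big(\sum_jy_j\Big)^p\le\sum_jy_j^p+\sum_jy_j\Big(\sum_{i\ne j}y_i\Big)^{p-1}.$$

Independence and Jensen's inequality therefore give

$$E\Lambda_{gl}^p\le D^{1-p}e^{p(p-1)x^2/2}+1.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum V_g|^p\le2\sum E|V_g|^p$ for independent centred $V_g$ and $1\le p\le2$. It yields

$$E|\Lambda-1|^p\le4N^{1-p}(E\Lambda_{11}^p)^{s'}\le4N^{1-p}2^{s'}\big[1+\exp\{(p-1)(pr^2/2-\lambda H)\}\big].$$

The right side tends to zero, by (A.11) and because $\log N=H+O(1)$ and $s'=o(H)$.

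Thus the event $\sup_z\|\check\beta(z)\|\le\eta\psi_n$, whose probability tends to one at $\beta=0$, also has probability tending to one under the mixture. On this event $\mathcal L(\check\beta)\ge(1+\eta)\psi_n$. □

## References

Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference* **123**, 225-242.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2010). Nonparametric regression in exponential families. *Ann. Statist.* **38**, 2005-2046.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Statist.* **42**, 1819-1849.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145-170.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962-994.

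Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fan, J. and Zhang, J. T. (2000). Two-step estimation of functional linear models with applications to longitudinal data. *J. Roy. Statist. Soc. Ser. B* **62**, 303-322.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* **54**, 361-372.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77**, 782-794. Appendix cited from arXiv:math/0509634.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143**, 41-71.

Hastie, T. J. and Tibshirani, R. J. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. Ser. B* **55**, 757-796.

Hoffmann, M. and Lepski, O. (2002). Random rates in anisotropic regression. *Ann. Statist.* **30**, 325-396.

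Hu, T. and Xia, Y. (2012). Adaptive semi-varying coefficient model selection. *Statist. Sinica* **22**, 575-599.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47-69.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737-743.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Leonov, S. L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.* **6**, 476-490.

Leonov, S. L. (1999). Remarks on extremal problems in nonparametric curve estimation. *Statist. Probab. Lett.* **43**, 169-178.

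Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117**, 17-48.

Li, D., Ke, Y. and Zhang, W. (2015). Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models. *Ann. Statist.* **43**, 2676-2705.

Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026). Group-sparse smoothing for longitudinal models with time-varying coefficients. arXiv:2603.07656.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299-303.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**, 2178-2201.

Xia, Y., Zhang, W. and Tong, H. (2004). Efficient estimation for semivarying-coefficient models. *Biometrika* **91**, 661-681.

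Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937-950.

Zhang, W., Lee, S. Y. and Song, X. (2002). Local polynomial fitting in semivarying coefficient model. *J. Multivariate Anal.* **82**, 166-188.
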